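# Triple Difference Designs That Are Robust to Dropping Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parallel gaps assumption holds only conditional on covariates, a triple difference design generally does not identify the difference between two subgroups' average treatment effects on the treated. I ask how far identification can be restored if parallel gaps also survive the removal of any $j$ of the $d$ controls. I maintain overlap and a bound on the variance of the trend bias. With covariates that are independent in the treated cohort, the worst-case width of the identified set is within constant factors of an explicit binomial tail. It is positive for every $j<d$, and it vanishes if and only if $j/\sqrt d\to\infty$. If the covariate density is at most $\Lambda$ times a product density and $j/d$ stays away from one, the worst-case width vanishes if and only if $\Lambda$ times that tail does. If covariates are independent and gaps are parallel to within a small $\delta$ after dropping up to a fraction $\rho$ of them, the worst-case width as $d\to\infty$ is $\delta^{(2/\pi)\arcsin(\rho/(2-\rho))}$, up to a logarithmic factor. The proofs also determine the error of the best degree-$j$ approximation to the AND function up to an absolute constant.

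## 1 Introduction

Triple difference designs are often used to learn whether a policy affects one subgroup more than another. Caron (2025) separates two parameters for this purpose. The DATT is the difference between the subgroups' average treatment effects on the treated. The controlled difference, or CDATT, holds the population fixed while varying subgroup status. Both are studied under a parallel gaps assumption that conditions on covariates.

Caron's Proposition 1 states that this assumption identifies the DATT. That is correct without covariates, but not with them. Conditional parallel gaps allow a bias in trends that is common to the subgroups at each covariate value. The DATT averages this bias over two different covariate distributions, so it does not cancel (Leventer, 2025). The assumption that identifies the DATT is parallel gaps with no controls, which is the assumption that controls were introduced to avoid.

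A researcher may be willing to assume something in between. She may believe that controls are needed, but that the design does not depend on any few of them. In this paper, I determine what this belief is worth. I suppose that parallel gaps hold after dropping any $j$ of $d$ controls, and I study the identified set for the DATT under overlap and a bound on the variance of the trend bias.

First, for independent covariates, I find the exact worst-case factor by which the identified set shrinks. I show that this factor, and the worst-case width itself, are within constants of a binomial tail. Robustness to dropping $o(\sqrt d)$ controls leaves a set of constant width. Robustness to dropping any fixed fraction makes the width exponentially small in $d$, even though every maintained specification still includes most controls.

Next, I allow dependence, measured by a bound $\Lambda$ on the density of the covariates relative to a product distribution. When $\log\Lambda$ is large but $o(d)$, the threshold moves to $j\sim\sqrt{2d\log\Lambda}$.

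Finally, I return to independent covariates and let the smaller specifications violate parallel gaps by at most $\delta$. The worst-case width then vanishes if and only if both $j^2/d$ and $(j/d)\log(1/\delta)$ diverge. When $j/d$ is fixed and $d$ grows, I find the exact exponent of $\delta$.

**Contributions.** This work contributes to the literature on covariates in triple difference designs. Leventer (2025) derives the bias of the difference between two adjusted difference-in-differences and concludes that the DATT is not identified. Ortiz-Villavicencio and Sant'Anna (2025) and Liu (2026) give valid adjustments when one subgroup is unaffected. Zhang, Qin and Xu (2026) distinguish the conditional and unconditional assumptions. I take non-identification as the starting point and give upper and lower bounds on how far it can be repaired. The question parallels that of Roth and Sant'Anna (2023), who impose parallel trends across transformations of the outcome. The use of bounded violations follows Rambachan and Roth (2023).

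This work also contributes to the theory of polynomial approximation. The shrinkage factor is, in effect, the error of the best degree-$j$ approximation to the AND of $d$ bits. Its $\sqrt d$ threshold is known (Nisan and Szegedy, 1994), as is its order $\exp(-\Theta(j^2/d))$ (Kahn, Linial and Samorodnitsky, 1996; Buhrman et al., 1999). Bogdanov et al. (2019) bound it below by a binomial tail. I show that, after an adjustment for parity, this lower bound is sharp up to an absolute constant. To my knowledge, that upper bound is new.

Several tools are borrowed. Alman, Chan and Williams (2016) use discrete Chebyshev polynomials for a closely related approximation, and I analyze them with a discrete form of Sonin's method (Szegő, 1975, Chapter 7). The link between polynomials and well-separated sets is as in Chung, Faber and Manteuffel (1994). Moitra and Saks (2013) use analytic continuation for a related inverse problem, and the trade-off between $j$ and $\delta$ resembles the one between degree and weight in Servedio, Tan and Thaler (2012).

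## 2 Notation and framework

Fix a treatment cohort $g$, a period $t\ge g$, and a comparison group of never-treated or not-yet-treated units. Let $D=1$ for cohort $g$ and $D=0$ for the comparison group, and discard other units. Let $S=1$ for the subgroup of interest and $S=0$ for the comparison subgroup. Potential outcomes are $Y_t(g)$ and $Y_t(\infty)$. Write $\Delta Y=Y_t-Y_{g-1}$ and $\Delta Y(\infty)=Y_t(\infty)-Y_{g-1}(\infty)$.

The covariates are $X=(X_1,\dots,X_d)$, and each $X_i$ may be a vector. For $A\subseteq[d]=\{1,\dots,d\}$, let $X_A=(X_i)_{i\in A}$. A subscript 1 on a moment denotes conditioning on $D=1$.

**Assumption 1 (Timing).** Treatment is irreversible, outcomes before treatment equal untreated outcomes, and all outcomes have finite variance.

**Assumption 2 (Overlap).** For a fixed $\varepsilon\in(0,1/8]$, each of the four values of $(D,S)$ has probability at least $\varepsilon$ given $X$.

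The violation of parallel gaps for the control set $A$ is

$$
\begin{aligned}
\Gamma_A={}&\mathbb E[\Delta Y(\infty)\mid D=1,S=1,X_A]-\mathbb E[\Delta Y(\infty)\mid D=1,S=0,X_A]\\
&-\mathbb E[\Delta Y(\infty)\mid D=0,S=1,X_A]+\mathbb E[\Delta Y(\infty)\mid D=0,S=0,X_A].
\end{aligned}
$$

**Assumption 3 (Parallel gaps).** $\Gamma_{[d]}=0$ almost surely.

This is Caron's Assumption 3 or 4, depending on the comparison group. It says that the *trend bias*

$$
b(X)=\mathbb E[\Delta Y(\infty)\mid D=1,S,X]-\mathbb E[\Delta Y(\infty)\mid D=0,S,X]
$$

does not depend on $S$.

**Assumption 4 (Scale).** $\operatorname{Var}_1(b(X))\le1$.

Without some such bound, the identified sets below would be empty, a point, or the whole line. The value 1 is a choice of units.

Throughout, $c$ and $C$ are positive constants that depend at most on $\varepsilon$, and $\asymp$ denotes equality up to such constants.

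## 3 Difference in average treatment effects on the treated

In this section, I reduce identification to a question about covariances. The parameter of interest is

$$
DATT=\mathbb E_1[Y_t(g)-Y_t(\infty)\mid S=1]-\mathbb E_1[Y_t(g)-Y_t(\infty)\mid S=0].
$$

Let $p(X)=P(S=1\mid D=1,X)$, $\mu=\mathbb E[\Delta Y\mid D=0,S,X]$, $v_A=\operatorname{Var}_1(S\mid X_A)$ and $v=v_\emptyset$. Overlap gives $\varepsilon/2\le v_A\le1/4$. Define the identified quantities

$$
\theta=\frac{\operatorname{Cov}_1(S,\Delta Y-\mu)}{v},
$$

$$
\kappa_A=\frac{\operatorname{Cov}_1(S,\mu\mid X_A)}{v_A}-\mathbb E[\Delta Y\mid D=0,S=1,X_A]+\mathbb E[\Delta Y\mid D=0,S=0,X_A].
$$

Here $\theta$ is the difference between the two subgroups' adjusted difference-in-differences. It is the target of Caron's doubly-robust DATT estimator.

**Lemma 1.** *Under Assumptions 1–3,*

$$
DATT=\theta-\frac{\operatorname{Cov}_1(p,b)}{v},\qquad \Gamma_A=\kappa_A+\frac{\operatorname{Cov}_1(p,b\mid X_A)}{v_A}.\tag{1}
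$$

*Every square-integrable $b$ is compatible with the observed distribution and these assumptions.*

The first identity is Theorem 1 of Leventer (2025) in covariance form. The proof appears in Appendix A (Proof A.1). By Cauchy–Schwarz, the identified set under Assumptions 1–4 is the interval $\theta\pm\operatorname{sd}_1(p)/v$.

All of my examples use a *null design*. In it, $D$ is a fair coin independent of $(S,X)$, comparison units are never treated, and $1/4\le p\le3/4$. Outcomes before $t$ are zero, and $Y_t\in\{0,1\}$ is a fair coin independent of $(D,S,X)$. Thus $\theta=0$ and every $\kappa_A=0$. When $|b|\le1/2$, the treated cohort's $Y_t(\infty)$ can be drawn as Bernoulli$(1/2+b(X))$, so that all outcomes are binary.

For example, let $X$ be one fair bit, $p=1/4+X/2$ and $b=\pm(X-1/2)$. The two signs generate the same data and satisfy the hypotheses of Caron's Proposition 1. They give $DATT=\mp1/2$.

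## 4 Robust parallel gaps

In this section, I strengthen Assumption 3 and characterize the resulting identified set. Fix an integer $0\le j<d$ and a tolerance $\delta\ge0$.

**Assumption 5 (Robust parallel gaps).** $|\Gamma_A|\le\delta$ almost surely for every $A$ with $|A|\ge d-j$.

**Assumption 6 (Covariate dependence).** The distribution of $X$ given $D=1$ has density at most $\Lambda$ with respect to some product probability measure.

The case $\Lambda=1$ is independence. Assumption 6 concerns only the treated cohort.

Let $\mathcal I_{j,\delta}$ be the set of values of the DATT compatible with the observed distribution and Assumptions 1–5. By Lemma 1 it is an interval. Write $|\mathcal I_{j,\delta}|$ for its width, which is zero if it is empty. Let $\mathcal W(d,j,\delta,\Lambda)$ be the supremum of this width over observed distributions satisfying Assumptions 2 and 6.

### 4.1 Interpretation

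An example shows why robustness to a few controls need not help. Let $X_1,\dots,X_d$ be independent fair bits, and think of their sum as a risk score. Put $a_-=\lfloor(d-j-1)/2\rfloor$ and $a_+=\lceil(d-j-1)/2\rceil$, and define

$$
\text{Low}=\Big\{\sum_iX_i\le a_-\Big\},\qquad \text{High}=\Big\{\sum_iX_i\ge d-a_+\Big\}.\tag{2}
$$

Suppose that the subgroup of interest is more common at high scores, so that $p=\frac14+\frac12\mathbf 1_{\text{High}}$. Suppose also that treated states have an unrelated shock at low scores, so that $b$ is proportional to $\mathbf 1_{\text{Low}}$.

The two ranges of scores are $j+1$ apart. Given any $d-j$ controls, at least one range is impossible, so either $p$ or $b$ is conditionally constant. In the null design, parallel gaps therefore hold exactly in every such specification. Yet $p$ and $b$ are correlated, and $DATT\ne\theta$.

The size of the example is governed by

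$$
\tau_\pm=P\big(\operatorname{Bin}(d,\tfrac12)\le a_\pm\big),\qquad \tau_{d,j}=\sqrt{\tau_-\tau_+}.
$$

When $d-j$ is odd, $\tau_{d,j}$ is the probability that heads exceed tails by more than $j$ in $d$ fair tosses. Standard binomial bounds give

$$
c\exp(-Cj^2/d)\le\tau_{d,j}\le\exp\big(-j^2/(2d)\big).\tag{3}
$$

### 4.2 Identification with independent covariates

Define

$$
\eta_{d,j}=\min\Big\{\max_{m\in[d]}|q(m)|:\ q\text{ a polynomial of degree at most }j,\ q(0)=1\Big\}.
$$

Write a minimizer as $q(m)=\sum_{r=0}^j\alpha_r\binom{d-m}{r}$, and define the corrected estimand

$$
\theta_j=\theta+\frac1v\sum_{|A|\ge d-j}\alpha_{d-|A|}\,\mathbb E_1[v_A\kappa_A].
$$

**Proposition 1 (Exact worst-case shrinkage).** *Under Assumptions 1–6 with $\delta=0$ and $\Lambda=1$,*

$$
|DATT-\theta_j|\le\eta_{d,j}\frac{\operatorname{sd}_1(p)}{v},\qquad\text{and hence}\qquad |\mathcal I_{j,0}|\le\eta_{d,j}\,|\mathcal I_{0,0}|.
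$$

*For every $0\le j<d$, the second inequality is an equality in some design with $|\mathcal I_{0,0}|>0$.*

The proof appears in Appendix A (Proof A.2). Assumption 5 imposes a restriction at every value of every $X_A$, while $\theta_j$ uses only one average for each $A$. The equality case shows that, in the worst case, the remaining restrictions add nothing.

**Proposition 2 (Width of the identified set).** *There is an absolute constant $C_0$ such that, for all $0\le j<d$,*

$$
\tau_{d,j}\le\eta_{d,j}\le C_0\,\tau_{d,j}.
$$

*Moreover, $\mathcal W(d,j,0,1)\asymp\tau_{d,j}$, and the lower bound holds with binary outcomes. In particular, $\mathcal W(d,j,0,1)\to0$ if and only if $j/\sqrt d\to\infty$.*

The proof appears in Appendix A (Proofs A.3 and A.4).

**Remark.** In the examples behind the lower bound, outcomes are independent of $S$ given $(D,X)$. They can be taken to be the same under both potential subgroup statuses. Caron's observable subgroup selection assumption then holds, and the CDATT is zero. All pre-treatment gaps are also zero. Adding that assumption or testing pre-trends therefore cannot improve the bound.

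**Remark.** By symmetrization, the least uniform error of a degree-$j$ polynomial approximating the $\{0,1\}$-valued AND of $d$ bits is $\eta_{d,j}/(1+\eta_{d,j})$. Proposition 2 determines it up to an absolute constant for all $j<d$.

### 4.3 Identification with dependent covariates

If all controls are copies of one variable, dropping some of them changes nothing, and Assumption 5 has no content. The next result shows how much dependence can be tolerated.

**Proposition 3 (Threshold under dependence).** *For all $0\le j<d$ and $\Lambda\ge1$,*

$$
c\min\{1,\Lambda\tau_-\}^{3/2}\le\mathcal W(d,j,0,\Lambda)\le C\min\{1,\Lambda\tau_{d,j}\}.
$$

*Along any sequence with $j/d$ bounded away from one, $\mathcal W(d,j,0,\Lambda)\to0$ if and only if $\Lambda\tau_{d,j}\to0$.*

The proof appears in Appendix A (Proof A.5). The threshold is sharp, although the two powers do not match. A fixed bound on the density leaves the threshold at $\sqrt d$. If $\log\Lambda\to\infty$ and $\log\Lambda=o(d)$, it is at $j\sim\sqrt{2d\log\Lambda}$. By (3), the upper bound also covers $\Lambda=\exp(ad)$, provided that $j/d$ converges to a limit above $\sqrt{2a}$.

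### 4.4 Identification with approximately parallel gaps

Researchers may regard the smaller specifications as only nearly valid. For $\rho\in(0,1)$, define

$$
\omega(\rho)=\frac2\pi\arcsin\frac{\rho}{2-\rho}.
$$

**Proposition 4 (Sensitivity with independent covariates).**

*(a) For $0\le j<d$ and $0<\delta<1$, let $\xi=(j/d)\min\{j,\log(1/\delta)\}$. Then*

$$
c\exp(-C\xi)\le\mathcal W(d,j,\delta,1)\le C\exp(-c\xi).
$$

*(b) For each $\rho\in(0,1)$, there are $c_\rho,\delta_\rho>0$ such that, for $0<\delta<\delta_\rho$,*

$$
\frac{c_\rho\,\delta^{\omega(\rho)}}{\sqrt{\log(1/\delta)}}\le\liminf_{d\to\infty}\mathcal W(d,\lfloor\rho d\rfloor,\delta,1)\le\limsup_{d\to\infty}\mathcal W(d,\lfloor\rho d\rfloor,\delta,1)\le C\delta^{\omega(\rho)}.
$$

The proof appears in Appendix A (Proofs A.6 and A.7). Since $\omega(\rho)<1$, small violations are amplified. For example, $\omega(2/3)=1/2$. Even if every specification that keeps a third of the controls is valid to within $\delta$, the DATT may be determined only to within about $\sqrt\delta$.

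## 5 Application

In this section, I evaluate the bounds in two simple cases with independent covariates and $\delta=0$.

The most familiar robustness check drops one control at a time. Here the optimal polynomial is $q(m)=1-2m/(d+1)$, so

$$
\eta_{d,1}=\frac{d-1}{d+1},\qquad \theta_1=\theta+\frac{2}{(d+1)v}\sum_{|A|=d-1}\mathbb E_1[v_A\kappa_A].
$$

With twenty controls, assuming that all twenty leave-one-out specifications are exactly valid may remove less than a tenth of the identified set.

With few controls the assumption is more useful. For $d=5$, the worst-case shrinkage factors are:

| Controls that may be dropped | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\eta_{5,j}$ | $2/3$ | $2/7$ | $1/9$ | $1/31$ |

With $x=m-3$, the optimal polynomials are proportional to $x$, $x^2-2$, $x^3-3x$, and the quartic interpolating $(-1)^m$. Each reaches its largest absolute value on $[5]$ at $j+1$ points with alternating signs. Lagrange interpolation at those points proves optimality.

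## 6 Conclusion

Conditional parallel gaps generally do not identify the DATT, and requiring them to survive the removal of some controls does not restore point identification in the worst case. It can come close. Under overlap and a bound on the trend bias, the worst-case width with independent covariates is of the order of a binomial tail. This width becomes negligible once the number of removable controls is large relative to $\sqrt d$. Dependence and small violations raise that threshold.

The rate beyond the threshold in Proposition 3 and the logarithmic factor in Proposition 4(b) remain open. All results concern population distributions, and I have not studied the sampling error in estimating $\theta_j$.

## References

Alman, J., T. M. Chan and R. Williams (2016). "Polynomial Representations of Threshold Functions and Algorithmic Applications." arXiv:1608.04355.

Bogdanov, A., N. S. Mande, J. Thaler and C. Williamson (2019). "Approximate Degree, Secret Sharing, and Concentration Phenomena." arXiv:1906.00326.

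Buhrman, H., R. Cleve, R. de Wolf and C. Zalka (1999). "Bounds for Small-Error and Zero-Error Quantum Algorithms." *Proceedings of FOCS*.

Caron, L. (2025). "Triple Difference Designs with Heterogeneous Treatment Effects." arXiv:2502.19620. Numbering refers to the September 2026 version.

Chung, F. R. K., V. Faber and T. A. Manteuffel (1994). "An Upper Bound on the Diameter of a Graph from Eigenvalues Associated with Its Laplacian." *SIAM Journal on Discrete Mathematics* 7.

Efron, B. and C. Stein (1981). "The Jackknife Estimate of Variance." *Annals of Statistics* 9.

Kahn, J., N. Linial and A. Samorodnitsky (1996). "Inclusion-Exclusion: Exact and Approximate." *Combinatorica* 16.

Leventer, D. (2025). "Conditional Triple Difference-in-Differences." arXiv:2502.16126.

Liu, Y. (2026). "Matched Triple-Differences: A Framework for Covariate Adjustment." arXiv:2610.04223.

Moitra, A. and M. Saks (2013). "A Polynomial Time Algorithm for Lossy Population Recovery." *Proceedings of FOCS*.

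Nisan, N. and M. Szegedy (1994). "On the Degree of Boolean Functions as Real Polynomials." *Computational Complexity* 4.

Ortiz-Villavicencio, M. and P. H. C. Sant'Anna (2025). "Better Understanding Triple Differences Estimators." arXiv:2505.09942.

Rambachan, A. and J. Roth (2023). "A More Credible Approach to Parallel Trends." *Review of Economic Studies* 90.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Roth, J. and P. H. C. Sant'Anna (2023). "When Is Parallel Trends Sensitive to Functional Form?" *Econometrica* 91.

Servedio, R., L.-Y. Tan and J. Thaler (2012). "Attribute-Efficient Learning and Weight-Degree Tradeoffs for Polynomial Threshold Functions." *Proceedings of COLT*.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Zhang, J., T. Qin and Y. Xu (2026). "Triple Differences in Political Science: Effect Modification, Causal Moderation, and Negative Control." arXiv:2612.34049.

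## Appendix A. Proofs

### A.1 Identification with independent covariates

**Proof A.1 (Lemma 1).** Since $S$ is binary, every integrable $U$ satisfies

$$
\mathbb E_1[U\mid S=1,X_A]-\mathbb E_1[U\mid S=0,X_A]=\operatorname{Cov}_1(S,U\mid X_A)/v_A.
$$

Apply this to $U=\Delta Y-\Delta Y(\infty)$ with $A=\emptyset$, and to $U=\Delta Y(\infty)$ with general $A$. Then (1) follows from $\mathbb E_1[\Delta Y(\infty)\mid S,X]=\mu+b$ and $\operatorname{Cov}_1(S,b\mid X_A)=\operatorname{Cov}_1(p,b\mid X_A)$.

Conversely, given $b$, set $Y_t(\infty)=Y_{g-1}+\mu+b$ on $\{D=1\}$. This is square integrable by overlap, and it changes no observed variable. ∎

For a product probability measure $\nu$, let $\Pi_A$ be conditional expectation given $X_A$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. The Hoeffding decomposition (Efron and Stein, 1981) splits $L^2(\nu)$ into orthogonal components, $f=\sum_{B\subseteq[d]}f_B$, with $\Pi_Af=\sum_{B\subseteq A}f_B$.

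Put $a_A=\alpha_{d-|A|}$ for $|A|\ge d-j$, and $a_A=0$ otherwise. Then $\sum_{A\supseteq B}a_A=q(|B|)$. Consequently,

$$
\sum_Aa_A=1,\qquad \sum_Aa_A\Pi_A=\Pi_\emptyset+R,\qquad Rf=\sum_{B\ne\emptyset}q(|B|)f_B,\qquad\|R\|\le\eta_{d,j}.\tag{4}
$$

Under $\nu$, we have $\mathbb E\operatorname{Cov}(f,h\mid X_A)=\langle f,h-\Pi_Ah\rangle$. Therefore

$$
\Big|\operatorname{Cov}(f,h)-\sum_Aa_A\,\mathbb E\operatorname{Cov}(f,h\mid X_A)\Big|=|\langle f,Rh\rangle|\le\eta_{d,j}\operatorname{sd}(f)\operatorname{sd}(h).\tag{5}
$$

The lower bounds use two lemmas. For real numbers $c_B$ indexed by the nonempty subsets of $[d]$, write $K(A)=\sum_{B\not\subseteq A}c_B$.

**Lemma A.1.** *For $j<d$, there are $c_B$ with $\sum|c_B|=1$, $K(\emptyset)=\eta_{d,j}$, and $K(A)=0$ whenever $|A|\ge d-j$.*

*Proof.* Give the polynomials of degree at most $j$ the norm $\max_{m\in[d]}|q(m)|$. Evaluation at zero has norm $1/\eta_{d,j}$. By Hahn–Banach, there are $c_1,\dots,c_d$ with $\sum|c_m|=1$ and $\sum c_mq(m)=\eta_{d,j}q(0)$ for all such $q$.

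Set $c_B=c_{|B|}/\binom d{|B|}$. Taking $q=1$ gives $K(\emptyset)=\eta_{d,j}$. For $r=d-|A|\le j$,

$$
K(A)=\sum_{m=1}^dc_m\Big[1-\binom{d-m}{r}\Big/\binom dr\Big]=0,
$$

because the bracket is a polynomial in $m$ of degree at most $j$ that vanishes at zero. ∎

**Lemma A.2.** *Suppose $\sum|c_B|\le1$. There are a null design with independent covariates and a function $b$ with $|b|\le1/2$ such that, under the trend biases $\pm b$, we have $|\Gamma_A|\le|K(A)|$ for all $A$. The two resulting values of the DATT differ by at least $|K(\emptyset)|/e$.*

*Proof.* The construction uses additive secret sharing. Let $U_{i,B}$, for $i\in B\subseteq[d]$, be independent and uniform on $[0,1)$. With $\Phi$ the standard normal distribution function, set

$$
X_i=(U_{i,B})_{B\ni i},\qquad Z_B=\Phi^{-1}\Big(\sum_{i\in B}U_{i,B}\bmod1\Big).
$$

Given $X_A$, the $Z_B$ with $B\subseteq A$ are known, and the others are independent standard normals. Let

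$$
V=\sum_B\sqrt{|c_B|}\,Z_B,\qquad V'=\sum_B\operatorname{sign}(c_B)\sqrt{|c_B|}\,Z_B.
$$

Given $X_A$, these are jointly normal with covariance $K=K(A)$, a common variance $s\ge|K|$, and some means $u,u'$. The normal characteristic function gives

$$
\operatorname{Cov}(\sin V,\sin V'\mid X_A)=\tfrac12e^{-s}\big[(e^K-1)\cos(u-u')-(e^{-K}-1)\cos(u+u')\big].
$$

Its absolute value is at most $e^{-|K|}\sinh|K|\le|K|$. For $A=\emptyset$, it equals $e^{-s}\sinh K(\emptyset)$ with $s\le1$.

Take $p=\frac12+\frac14\sin V$ and $b=\frac12\sin V'$. Then $v=1/4$ and $v_A\ge3/16$. By (1), $|\Gamma_A|\le\frac23|K(A)|$ and $DATT=\mp\frac12e^{-s}\sinh K(\emptyset)$. ∎

**Proof A.2 (Proposition 1).** For $|A|\ge d-j$, Assumption 5 and (1) give $\operatorname{Cov}_1(p,b\mid X_A)=-v_A\kappa_A$. Substituting in (5), with $f=p$ and $h=b$, proves the inequalities.

For equality, take $c_B$ from Lemma A.1. Define $V$ and $V'$ as in Lemma A.2, but with $\operatorname{sign}(Z_B)$ in place of $Z_B$. They are bounded, have variance one, and have conditional covariance $K(A)$. Use the null design with $p=1/2+\gamma V$, for a sufficiently small $\gamma>0$. Both $b=V'$ and $b=-V'$ satisfy Assumptions 4 and 5. They give $DATT=\mp\eta_{d,j}\operatorname{sd}_1(p)/v$. ∎

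**Proof A.3 (Proposition 2, except the upper bound on $\eta_{d,j}$).** Proposition 1 gives $\mathcal W(d,j,0,1)\le C\eta_{d,j}$. Lemmas A.1 and A.2 give $\mathcal W(d,j,0,1)\ge\eta_{d,j}/e$, with binary outcomes.

Now apply (5) to the indicators of the sets in (2). Their conditional covariances vanish for $|A|\ge d-j$, and their covariance is $-\tau_-\tau_+$. Hence $\tau_-\tau_+\le\eta_{d,j}\sqrt{\tau_-\tau_+}$, which is $\tau_{d,j}\le\eta_{d,j}$. Given Proof A.4, the threshold follows from (3). ∎

### A.2 The polynomial bound

**Proof A.4 ($\eta_{d,j}\le C_0\tau_{d,j}$).** All constants in this proof are absolute. If $j<\sqrt d$, the claim follows from $\eta_{d,j}\le1$ and (3). Assume $j\ge\sqrt d$, and put $N=d+1$, so that $1\le j\le N-2$.

*Step 1: the polynomial.* With $\Delta$ denoting the forward difference in $x$, the discrete Chebyshev polynomial is

$$
\varphi(x)=j!\,\Delta^j\Big[\binom xj\binom{x-N}j\Big].
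$$

It has degree $j$ and is orthogonal to all lower degrees on $\{0,\dots,N-1\}$. Its squared norm there is $(N+j)!/\{(2j+1)(N-j-1)!\}$ (Szegő, 1975, Section 2.8).

Let $y_m=(-1)^j\varphi(m-1)/\|\varphi\|$, so that $\sum_{m=1}^Ny_m^2=1$. The expression in brackets vanishes at $x=0,\dots,j-1$, which gives $\varphi(-1)=(-1)^j(N+j)!/N!$. Thus $y_0>0$ and

$$
y_0^2=\frac{(2j+1)(N+j)!\,(N-j-1)!}{N!^2}.\tag{6}
$$

The zeros of $y$ lie in $(1,N)$, so $y_1>0$. By symmetry, $y_{N+1-m}=(-1)^jy_m$.

Set $\bar y_m=(y_m+y_{m+1})/2$, and use the polynomial $q(m)=\bar y_m/\bar y_0$. Since $|\bar y_{N-m}|=|\bar y_m|$,

$$
\eta_{d,j}\le\frac2{y_0}\max_{1\le m\le N/2}|\bar y_m|.\tag{7}
$$

*Step 2: two moment bounds.* Summing by parts $j$ times gives

$$
\Big|\sum_{x=0}^{N-1}\frac{\varphi(x)}{x+1}\Big|=j!\sum_{x=0}^{N-j-1}\frac{\binom{N-x-1}{j}}{x+j+1}\le\frac{j!}{j+1}\binom N{j+1}.
$$

The polynomial $(y_m-y_0)/m$ has degree $j-1$ and is therefore orthogonal to $y$. It follows that

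$$
\sum_{m=1}^N\frac{y_m^2}m=y_0\sum_{m=1}^N\frac{y_m}m\le\frac{2j+1}{(j+1)^2}\le\frac2j.\tag{8}
$$

Let $\sigma_m=m(N-m)$, $L=j(j+1)$ and $J_m=\sigma_m(y_{m+1}-y_m)$. Then

$$
J_m-J_{m-1}=-Ly_m.\tag{9}
$$

Indeed, the operator on the left is symmetric on $\{1,\dots,N\}$ because $\sigma_0=\sigma_N=0$. It maps $m^k$ to $-k(k+1)m^k$ plus lower terms, so the orthogonal polynomials are its eigenfunctions.

Multiply (9) by $y_m$ and sum to obtain

$$
L=\sum_{m=1}^{N-1}\sigma_m(y_{m+1}-y_m)^2\le2\sum_{m=1}^N(\sigma_m+\sigma_{m-1})y_m^2.
$$

Since $2(\sigma_m+\sigma_{m-1})=N^2-1-(N+1-2m)^2$, this gives

$$
\sum_{m=1}^N(N+1-2m)^2y_m^2\le N^2-j^2.\tag{10}
$$

*Step 3: the central range.* Define $I_m=J_m^2+L\sigma_my_my_{m+1}$. By (9),

$$
I_m=J_mJ_{m-1}+L\sigma_my_m^2,\qquad I_{m-1}=J_mJ_{m-1}+L\sigma_{m-1}y_m^2.
$$

Since $I_0=0$, telescoping gives

$$
\Theta_m:=\frac{I_m}{L\sigma_m}=\frac1{\sigma_m}\sum_{i=1}^m(N+1-2i)y_i^2.
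$$

Completing the square in $I_m$ in two ways gives

$$
\Theta_m=\bar y_m^2+\Big(\frac{\sigma_m}L-\frac14\Big)(y_{m+1}-y_m)^2,\qquad \Big(\sigma_m-\frac L4\Big)y_m^2\le\sigma_m\Theta_m.\tag{11}
$$

Let $m_0$ be the least positive integer with $\sigma_{m_0}\ge L/4$. It is at most $N/2$, because $L\le N^2-1\le4\sigma_{\lfloor N/2\rfloor}$.

Consider $m_0\le m\le N/2$. For $1\le i\le m$, we have $i(N+1-2i)\le\sigma_m$, so (8) gives $\Theta_m\le2/j$. Also, symmetry, Cauchy–Schwarz and (10) give $\sigma_m\Theta_m\le\frac12\sqrt{N^2-j^2}$, so $\Theta_m\le2\sqrt{N^2-j^2}/j^2$. One of $j$ and $\sqrt{N^2-j^2}$ is at least $N/\sqrt2$. Combining the two bounds with (11) yields

$$
\bar y_m^2\le\Theta_m\le\Theta:=\frac{3\sqrt{N^2-j^2}}{jN},\qquad m_0\le m\le N/2.\tag{12}
$$

*Step 4: the outer range.* Suppose $m_0\ge2$. Put $z_m=(-1)^{m-1}y_m$ and $u_m=z_{m+1}-z_m$, so that $|u_m|=2|\bar y_m|$. Equation (9) becomes

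$$
\sigma_mu_m-\sigma_{m-1}u_{m-1}=(L-2\sigma_m-2\sigma_{m-1})z_m.\tag{13}
$$

For $m<m_0$, the coefficient on the right is positive. Starting from $z_1>0$, induction gives $u_m>0$ and $z_{m+1}>0$ for $1\le m<m_0$. For $2\le m<m_0$, we then have $z_m\ge u_{m-1}$, so

$$
\sigma_mu_m\ge(L-2\sigma_m-\sigma_{m-1})u_{m-1}\ge\sigma_mu_{m-1}.
$$

It therefore suffices to bound $u_{m_0-1}$. At $m=m_0$, equations (11)–(13) and $\sigma_{m-1}<L/4$ give

$$
\sigma_{m-1}u_{m-1}\le\sigma_m|u_m|+2(\sigma_m-L/4)z_m\le4\sigma_m\sqrt\Theta.
$$

Since $\sigma_m\le2\sigma_{m-1}$, this shows that $|\bar y_{m_0-1}|\le4\sqrt\Theta$. Hence $|\bar y_m|\le4\sqrt\Theta$ for all $1\le m\le N/2$.

*Step 5: comparison with the binomial tail.* Let $Q=N^{2N}/\{(N+j)^{N+j}(N-j)^{N-j}\}$. By (6), (7) and Stirling's formula,

$$
\eta_{d,j}^2\le64\,\Theta/y_0^2\le C(N-j)Q/j^2.\tag{14}
$$

Let $f(a)=2^{-d}\binom da=2^{1-N}\binom N{a+1}(a+1)/N$. The integers $a_\pm+1$ are the floor and ceiling of $(N-j)/2\ge1$. For integers and half-integers $x\ge1$, we have $\lfloor x\rfloor!\,\lceil x\rceil!\asymp x(x/e)^{2x}$. Applying this at $x=(N\pm j)/2$ gives

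$$
f(a_-)f(a_+)\asymp(N-j)Q/N^2.\tag{15}
$$

Finally, let $a\in\{a_-,a_+\}$ and let $l$ be an integer with $0\le l\le N/(20j)$. Since $N\le2j^2$, we have $l\le j/10$. For $a-l<i\le a$, it follows that $N-2i\le j+3+2l\le5j$, and so

$$
\frac{f(i-1)}{f(i)}=1-\frac{N-2i}{N-i}\ge1-\frac{10j}N.
$$

Thus $f(a-l)\ge f(a)/2$. Summing over $l$ gives $\tau_\pm\ge Nf(a_\pm)/(40j)$. By (15), $\tau_{d,j}^2\ge c(N-j)Q/j^2$. Comparison with (14) completes the proof. ∎

### A.3 Dependent covariates

**Proof A.5 (Proposition 3).** Let $w\le\Lambda$ be the density of the treated cohort's covariates with respect to a product measure $\nu$. Let $\beta$ be the difference of two admissible trend biases, centered so that $\mathbb E_1\beta=0$. Let $\tilde p=p-\mathbb E_1p$. Then $\mathbb E_1\beta^2\le4$, and (1) gives $\operatorname{Cov}_1(\tilde p,\beta\mid X_A)=0$ for $|A|\ge d-j$.

Since $\mathbb E_1[f\mid X_A]=\Pi_A(wf)/\Pi_Aw$, this says that

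$$
\Pi_Aw\cdot\Pi_A(w\tilde p\beta)=\Pi_A(w\tilde p)\cdot\Pi_A(w\beta)\qquad\nu\text{-almost surely}.
$$

Both sides vanish where $\Pi_Aw=0$. Integrate against $\nu$, multiply by $a_A$, and sum. By (4) and the centering,

$$
\operatorname{Cov}_1(p,\beta)=\langle w\tilde p,R(w\beta)\rangle-\langle w,R(w\tilde p\beta)\rangle.
$$

In $L^2(\nu)$, the functions $w$ and $w\tilde p$ have norm at most $\sqrt\Lambda$, while $w\beta$ and $w\tilde p\beta$ have norm at most $2\sqrt\Lambda$. The width is therefore at most $4\Lambda\eta_{d,j}/v$. It is also at most $1/v$. Proposition 2 now gives the upper bound.

For the lower bound, let $\nu$ be uniform on $\{0,1\}^d$, and use (2) with $a_-$ in both sets. Put $\alpha=\min\{\Lambda\tau_-,1/2\}$, so that $\alpha\ge\tau_-$. Spread mass $\alpha$ uniformly over each set, and spread the remainder uniformly over the rest of the cube. The resulting density is at most $\Lambda$.

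Use the null design with $p=\frac14+\frac12\mathbf 1_{\text{High}}$ and $b=\pm\alpha^{-1/2}\mathbf 1_{\text{Low}}$. Assumption 4 holds, and Assumption 5 holds as in Section 4.1. Since $\operatorname{Cov}_1(p,b)=\mp\alpha^{3/2}/2$, the width is at least $4\alpha^{3/2}$.

For the last claim, note that $1\le\tau_+/\tau_-\le(d+1)/(a_-+1)\le2(d+1)/(d-j)$. This is bounded when $j/d$ stays away from one. ∎

### A.4 Approximately parallel gaps

**Proof A.6 (Proposition 4, upper bounds).** Let $\beta$ be the difference of two admissible trend biases. By (1), $|\operatorname{Cov}_1(p,\beta\mid X_A)|\le\delta/2$ for $|A|\ge d-j$. Define the polynomial

$$
F(\lambda)=\sum_{B\ne\emptyset}\langle p_B,\beta_B\rangle\,(1-\lambda^{|B|}).
$$

The absolute values of the inner products sum to at most $\operatorname{sd}_1(p)\operatorname{sd}_1(\beta)\le1$. Hence $|F|\le2$ on the complex unit disk. Also, $F(0)=\operatorname{Cov}_1(p,\beta)$.

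For $\lambda\in[0,1]$, $F(\lambda)$ is the average of $\mathbb E_1\operatorname{Cov}_1(p,\beta\mid X_A)$ over a random set $A$ that keeps each control independently with probability $\lambda$. For any $\rho\in(0,1)$, it follows that

$$
|F(\lambda)|\le\zeta:=\delta+P(\operatorname{Bin}(d,\rho)>j),\qquad1-\rho\le\lambda\le1.
$$

I use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose that an analytic function is bounded by $M$ on a domain, and by $m\le M$ on a part of the boundary whose harmonic measure at a point is $\omega$. Then its modulus at that point is at most $m^\omega M^{1-\omega}$.

Take the domain to be the disk minus the slit $[1-\rho,1)$. The map $z=(1-\lambda)/(1+\lambda)$ sends it to the right half-plane minus $(0,r]$, where $r=\rho/(2-\rho)$. There, $(2/\pi)\operatorname{Re}\arcsin(r/z)$ is bounded and harmonic. It equals one on the slit and zero on the imaginary axis, so it is the harmonic measure of the slit. At $z=1$ it equals $\omega(\rho)$. Thus

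$$
\mathcal W(d,j,\delta,1)\le C\zeta^{\omega(\rho)}.\tag{16}
$$

For (a), the case $j=0$ is immediate. Otherwise take $\rho=j/(2d)$. Chernoff's bound gives $\zeta\le\delta+e^{-j/6}$, and $j/(2\pi d)\le\omega(\rho)\le1$. These give the claim.

For (b), apply (16) with any $\rho'<\rho$. The binomial probability tends to zero as $d\to\infty$. Then let $\rho'\uparrow\rho$. ∎

**Proof A.7 (Proposition 4, lower bounds).** By Lemma A.2, it suffices to find coefficients with $\sum|c_B|\le1$, with $|K(A)|\le\delta$ for $|A|\ge d-j$, and with $K(\emptyset)$ of the stated size.

*Part (a).* Let $\ell=\lceil\log(1/\delta)\rceil$. If $j\le\ell$, then $j^2/d\le\xi+1$, and the bound follows from Proposition 2 and (3). If $j>\ell$ and $j\ge d/32$, take a single coefficient equal to $\delta$. Then $K(\emptyset)=\delta\ge e^{-32\xi}$.

In the remaining case, $\ell<j<d/32$. Put $d'=\lfloor\ell d/(8j)\rfloor$, so that $4\ell\le d'\le d$ and $d'\ge\ell d/(16j)$. For each $E\subseteq[d]$ of size $d'$, place the coefficients of Lemma A.1 for $(d',\ell)$ on the subsets of $E$. Average them uniformly over $E$. For $|A|\ge d-j$,

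$$
|K(A)|\le P(|E\setminus A|>\ell)\le\binom{d'}\ell(j/d)^\ell\le(e/8)^\ell\le\delta.
$$

Also, $K(\emptyset)=\eta_{d',\ell}\ge c\exp(-C\ell^2/d')$. Since $\ell^2/d'\le16(\xi+1)$, this proves (a).

*Part (b).* In this part, let $L=\log(1/\delta)\ge5$, and set

$$
h=\frac{\pi^2}{2L},\qquad\vartheta=1-\frac1L,\qquad r_L=\frac{1-\vartheta(1-\rho)}{1+\vartheta(1-\rho)}=\frac\rho{2-\rho}+O(1/L).
$$

Define the Blaschke product

$$
\Psi(z)=\prod_{k\ge0}\frac{z-x_k}{z+x_k},\qquad x_k=\frac{r_L}{\cosh((k+\frac12)h)}.
$$

Since $\sum x_k<\infty$, it is analytic and bounded by one in the right half-plane.

First, I bound $\Psi$ on $(0,r_L]$. For $y>0$, let $\phi(y)=\log\coth(y/2)=2\sum_{n\text{ odd}}e^{-ny}/n$, which is convex. For $z=r_L/\cosh u$, the identity

$$
\frac{\cosh y-\cosh u}{\cosh y+\cosh u}=\tanh\frac{y-u}2\,\tanh\frac{y+u}2
$$

gives

$$
-\log|\Psi(z)|=\sum_{k\in\mathbb Z}\phi\big(|(k+\tfrac12)h-u|\big)\ge2\sum_{k\ge0}\phi\big((k+\tfrac12)h\big)=\sum_{n\text{ odd}}\frac2{n\sinh(nh/2)}.
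$$

The inequality pairs the successive lattice points on either side of $u$ and uses convexity. Because $1/\sinh x\ge1/x-\min\{x/6,1/x\}$ and $h\le1$, the last sum is at least $\pi^2/(2h)-C=L-C$. Hence $|\Psi|\le C\delta$ on $(0,r_L]$.

Next, I bound $\Psi(1)$ from below. The function $\psi(y)=\log\{(\cosh y+r_L)/(\cosh y-r_L)\}$ decreases on $[0,\infty)$. Its integral is $\pi\arcsin r_L$, as can be checked by differentiating in $r_L$. Therefore

$$
-\log\Psi(1)=\sum_{k\ge0}\psi\big((k+\tfrac12)h\big)\le\psi(0)+\frac\pi h\arcsin r_L=\omega(\rho)L+O_\rho(1).
$$

Thus $\Psi(1)\ge c_\rho\delta^{\omega(\rho)}$.

Finally, write $H(\lambda)=\Psi\big((1-\vartheta\lambda)/(1+\vartheta\lambda)\big)=\sum_{m\ge0}H_m\lambda^m$. The coefficients are real. Parseval's identity gives $\sum H_m^2\vartheta^{-2m}\le1$, so Cauchy–Schwarz gives $\sum|H_m|\le\sqrt L$. Set

$$
c_B=-\frac{H_{|B|}}{\sqrt L\binom d{|B|}}.
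$$

Then $\sum|c_B|\le1$. For each fixed $m$, the difference $\binom{|A|}m/\binom dm-(|A|/d)^m$ tends to zero uniformly in $A$ as $d\to\infty$. Dominated convergence gives

$$
K(A)=\frac{H(|A|/d)-H(1)}{\sqrt L}+o(1),\qquad\text{uniformly in }A.
$$

For $\lambda\in[1-\rho,1]$, the argument of $\Psi$ lies in $(0,r_L]$, so $|H(\lambda)|\le C\delta$. For small $\delta$ and all large $d$, it follows that $|K(A)|\le\delta$ whenever $|A|\ge d-\lfloor\rho d\rfloor$. Meanwhile,

$$
\lim_{d\to\infty}K(\emptyset)=\frac{\Psi(1)-H(1)}{\sqrt L}\ge\frac{c_\rho\delta^{\omega(\rho)}-C\delta}{\sqrt L}.
$$

Since $\omega(\rho)<1$, the first term dominates for small $\delta$. ∎
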